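\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}

\begin{document}

\title{Personalized Federated Bandits with Selfish Clients:\\ Optimal Regret through Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In personalized federated multi-armed bandits (PF-MAB), each client maximizes a mixture of her own and the other clients' rewards, so clients must pull bad arms on behalf of one another. Existing algorithms assume that they obey. We study clients who minimize their own regret, with a server that can check their records but cannot pay them. Under strong personalization, $O(\log T)$ samples of each arm can convince a client that she has no use for the federation, and she then stops exploring. We prove that the optimal worst-case regret is nevertheless attainable for every personalization level $\alpha\in(0,1)$. In the proposed \textsc{PF-LCB} algorithm, a client pulls the arm with the \emph{smallest lower} confidence bound, so that she explores her bad arms while still in doubt about her best one. The algorithm communicates once, does not use the clients' priors, and is an exact Nash equilibrium for all large $T$. Its worst-case regret of $\tilde O(T^{2/3})$ is optimal up to a logarithm, even among obedient clients. For strong personalization we also determine what selfishness does cost. Regret $O(T^a)$ on every fixed instance forces worst-case regret $T^{1-a/2-o(1)}$, logarithmic regret is impossible, and the optimal Bayesian regret is $\tilde\Theta(\sqrt T)$. \textsc{PF-LCB} attains this entire tradeoff.
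\end{abstract}

\section{Introduction}

Federated learning lets independent parties learn from each other's data, and personalization lets each of them keep an objective of its own. \citet{shi2021} brought both ideas to bandits. In their PF-MAB framework, a client observes only her local rewards, but she values an arm by $\alpha$ times its local mean plus $1-\alpha$ times its mean over all clients. Their \textsc{PF-UCB} algorithm has $O(\log T)$ regret on every fixed instance, and the optimal instance dependence has since been determined \citep{reda2022,shidani2024}.

These results rely on \emph{global exploration}: a client keeps pulling an arm that she knows to be bad, because someone else needs its mean. The applications that motivated PF-MAB give her little reason to do so.
\begin{itemize}[leftmargin=*]
\item \textbf{Cognitive radio.} A device that has found a clear channel is asked to keep transmitting on a noisy one.
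\item \textbf{Recommender system.} A store that knows its best seller is asked to keep displaying an unpopular item.
\end{itemize}
Nobody can take over this work, since only the client herself can sample her local arms.

Without money, the natural remedy is to deny the pooled data to clients who do not contribute. This works when all clients face the same bandit \citep{barnea2026}. In PF-MAB it meets an obstacle. If $\alpha$ is large and one local arm is clearly ahead, nothing that the others know can change the client's choice. She can find this out from $O(\log T)$ samples of each arm, while the others may need $T^{2/3}$ samples from her.

We overcome the obstacle by controlling the \emph{order} in which a client learns about her own arms. She can sample all her bad arms many times and still need the federation, as long as she remains slightly unsure about her best arm. The best arm is left for last, when she pulls it willingly. Our contributions are the following.
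\begin{itemize}[leftmargin=*]
\item We propose the Personalized Federated Lower Confidence Bound (\textsc{PF-LCB}) algorithm and prove that following it is an exact Nash equilibrium for every $\alpha<1$. The same algorithm serves all priors with densities bounded above and below. The priors may be correlated, and clients need not agree on them.
\item We bound the regret of this equilibrium on \emph{every} instance. The worst case is $O(T^{2/3}\log T)$, against a lower bound of $\Omega(T^{2/3})$ for obedient clients.
\item When a client's weight on herself exceeds $1/2$, we prove lower bounds for all equilibria of all protocols. They show that \textsc{PF-LCB} attains the optimal tradeoff between instance-dependent and worst-case regret, and that the $O(\log T)$ guarantee of \textsc{PF-UCB} is out of reach.
\item The upper bounds hold for general weight matrices in which every client puts some weight on the others. We show that this condition cannot be dropped.
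\end{itemize}

\section{Problem Formulation}

\subsection{PF-MAB}

\mypara{Local and mixed models.} There are $M\ge2$ clients, $K\ge2$ arms and $T$ time slots. An instance is a matrix $\mu\in[0,1]^{K\times M}$, and $\mu_m$ denotes the column of client $m$. In slot $t$, she pulls an arm $\pi_m(t)$ and privately observes an independent Gaussian reward with mean $\mu_{\pi_m(t),m}$ and variance $1$. Her mixed means and gaps are
\[
\mu'_{k,m}=\sum_{n=1}^M w_{n,m}\mu_{k,n},\qquad \Delta'_{k,m}=\max_j\mu'_{j,m}-\mu'_{k,m}.
\]
The weights are known and nonnegative, with $\sum_nw_{n,m}=1$ and $w_{m,m}>0$, as in \citet{reda2022}. The \emph{PF-MAB weights} of \citet{shi2021} are
\[
w_{m,m}=\beta:=\alpha+\frac{1-\alpha}{M},\qquad w_{n,m}=\gamma:=\frac{1-\alpha}{M}\quad(n\ne m).
\]

\mypara{Regret.} The regret of client $m$ is $R_{T,m}(\mu)=\Eb_\mu\sum_{t\le T}\Delta'_{\pi_m(t),m}$. We consider
\[
R_T(\mu)=\sum_mR_{T,m}(\mu),\qquad R_T^{\max}=\sup_\mu R_T(\mu),\qquad R_T^{\rm avg}=\int R_T(\mu)\,d\mu .
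\]
For $x\in\mathbb R^K$, let $g(x)$ be the largest coordinate minus the second largest. Put $\Delta'_{\min}=\min_mg(\mu'_{\cdot,m})$, and call $\mu$ \emph{regular} if $\Delta'_{\min}>0$.

\subsection{Selfish Clients}

\mypara{Protocols.} Clients communicate only with the server, which commits to a possibly randomized protocol. There are no payments, and each client chooses her own pulls. Following \citet{barnea2026}, records are \emph{verifiable}: a client can withhold her sequence of pulls and rewards, but cannot forge it. Our lower bounds hold even if the server sees every pull and reward as it happens and sends private messages in every slot.

\mypara{Equilibrium.} Client $m$ has a prior $Q_m$ on $[0,1]^{K\times M}$ whose density lies in $[1/\Lambda,\Lambda]$. A strategy profile is an \emph{equilibrium} if no client $m$ can lower $\int R_{T,m}\,dQ_m$ by changing her own strategy. With a common prior, this is a Bayes--Nash equilibrium. Under any such prior, the Bayesian regret is within a factor $\Lambda$ of $R_T^{\rm avg}$.

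Throughout, $c$ and $C$ denote positive constants that depend only on $K$, $M$, $\Lambda$ and the weights. Their values may change from line to line.

\subsection{Self-sufficiency}

Let $\kappa_m=(1-w_{m,m})/w_{m,m}$. The other clients contribute at most $1-w_{m,m}$ to any difference of client $m$'s mixed means. So if $g(\mu_m)>\kappa_m$, her locally best arm is optimal whatever their means are, and we call her \emph{self-sufficient}. Under the PF-MAB weights, this can happen exactly when $\beta>1/2$. That range contains every $\alpha\ge1/2$, and every $\alpha>0$ if $M=2$. As $\alpha\to1$, the prior probability of self-sufficiency tends to one.

\section{Lower Bound Analysis}

\begin{theorem}\label{thm:lower}
Consider the PF-MAB weights with $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Every protocol and strategy profile has $R^{\max}_T=\Omega(T^{2/3})$.
\end{enumerate}
Suppose also that $\beta>1/2$. For each $T$, take any protocol and any of its equilibria.
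\begin{enumerate}[label=(\alph*),start=2]
\item If $a\in(0,2/3]$ and $R_T(\mu)=O(T^a)$ for every regular $\mu$, then $R_T^{\max}\ge T^{1-a/2-o(1)}$.
\item There is a regular $\mu$ for which $R_T(\mu)$ is not $O(\log T)$.
\item $R_T^{\rm avg}=\Omega\big(\sqrt T/(\log T)^{(K-1)/2}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) is the benchmark for obedient clients. It follows from the usual argument for costly information in partial monitoring \citep{cesa2006}.

Parts (b)--(d) are caused by incentives. A self-sufficient client stops pulling bad arms once she has $C\log T$ samples of every arm. Any further samples of her bad arms must therefore be taken while some arm is still known only roughly. At that point nobody can tell whether another client is nearly tied. Hence the federation has to pay for these samples also on instances where they turn out to be useless.

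A client who puts no weight on the others cannot be induced to explore for them.

\begin{proposition}\label{prop:one}
If $w_{1,1}=1$ and $w_{1,2}>0$, every equilibrium of every protocol has $R_T^{\max}=\Omega(T/\log^2T)$.
\end{proposition}

The next two sections show that any positive weight on the others removes this nearly linear regret.

\section{\textsc{PF-LCB} Algorithm}

\subsection{Challenges}

We want $N$ samples of every arm from every client, where $N$ may be polynomial in $T$. Informally, two requirements pull in opposite directions.

First, the client has to stay in doubt. Exploration costs her about $N$. The pooled data are worth about $T$ to her if her two best local arms are close, and nothing if she is self-sufficient. So she must give a near tie a probability above $N/T$ for as long as she pulls bad arms.

Second, the arm that is left for last has to be a good one. Otherwise she abandons it, and the others can lose about $T$. To keep this loss near $N$, the order must be wrong with probability at most about $N/T$.

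The sampling rule thus has to find her best arm with error probability $N/T$, without ever making her that sure of its lead. Running \textsc{UCB} on the \emph{negated} rewards does this. That rule stops sampling a high arm as soon as the evidence that it is high reaches a preset level, which we set to $\log(T/N)$.

\subsection{Algorithm Design}

Fix a client $m$, and drop her index where no confusion arises. Let $L=\log(T/N)$, and let $\hat\mu_k(n)$ be the mean of her first $n$ rewards from arm $k$. The index of the arm is
\begin{equation}\label{eq:index}
I_k(n)=\hat\mu_k(n)-\sqrt{2L/n},\qquad I_k(0)=-\infty .
\end{equation}
In a record $h$, let $n_k$ be the number of pulls of arm $k$. The arm is \emph{unfinished} if $n_k<N$. Let $\bar\mu_k$ be $\hat\mu_k(n_k)$ clipped to $[0,1]$, with $\bar\mu_k=0$ if $n_k=0$.

On rare records, noise destroys the client's doubt, and the algorithm then excuses her. To detect this, let $U_h$ be the posterior of her local means under the uniform prior. It is the product law on $[0,1]^K$ with density proportional to $\prod_k\exp\{-n_k(x_k-\hat\mu_k(n_k))^2/2\}$. Define
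\[
D=\{x:g(x)\le\kappa_m/2\},\qquad B_h=\{x: x_k<\textstyle\max_jx_j\text{ for some unfinished }k\}.
\]
On $D$ she needs the others, and on $B_h$ her remaining pulls include a locally inferior arm. The \emph{doubt condition} is
\begin{equation}\label{eq:doubt}
U_h(B_h)\le\frac{T}{N\log T}\,U_h(D)+T^{-3}.
\end{equation}

\begin{algorithm}[htb]
\caption{\textsc{PF-LCB}: client $m$}\label{alg:client}
\begin{algorithmic}[1]
\For{$t=1,\dots,KN$}
\If{the current record violates \eqref{eq:doubt}}
\State Become \emph{excused}, leave the loop, and play freely through slot $KN$
\EndIf
\State Pull the unfinished arm with the smallest $I_k(n_k)$, breaking ties by label
\EndFor
\State After slot $KN$, submit the record and receive the server's reply
\State Play freely until $T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\textsc{PF-LCB}: central server}\label{alg:server}
\begin{algorithmic}[1]
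\State Accept each submitted record that follows Algorithm~\ref{alg:client}
\State Call a client \emph{complete} if her record is accepted and she was not excused
\State Let $\bar\mu_{k,n}$ be the clipped sample mean if client $n$ is complete, and $0$ otherwise
\State To each accepted client $m$, send $\big(\sum_{n\ne m}w_{n,m}\bar\mu_{k,n}\big)_{k\in[K]}$ and whether all clients are complete
\State Send nothing to the other clients
\end{algorithmic}
\end{algorithm}

A client \emph{complies} if she follows Algorithm~\ref{alg:client}. Where it leaves her free, she uses a policy that is optimal for her own prior.

\mypara{Remarks.} Neither the sampling rule nor the server uses the priors or $\Lambda$. There is one communication round, so the communication loss of \citet{shi2021} is a constant. From each record, the server needs only its status and $K$ sample means.

\section{Equilibrium and Regret Analysis}

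\begin{theorem}\label{thm:main}
Suppose that $w_{m,m}<1$ for all $m$. There is a constant $C$ such that, for all $T\ge C$ and all integers $N$ with $C\log T\le N\le T^{3/4}$, \textsc{PF-LCB} has an equilibrium in which every client complies. In this equilibrium, every instance $\mu$ satisfies
\begin{equation}\label{eq:main}
R_T(\mu)\le CN+CT\sqrt{\frac{\log^3T}{N}}\;\mathbf 1\Big\{\Delta'_{\min}\le C\sqrt{\tfrac{\log T}{N}}\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
Under the same assumption, and in particular for every $\alpha\in(0,1)$, the following hold in equilibrium.
\begin{enumerate}[label=(\alph*)]
\item With $N=\lceil T^{2/3}\log T\rceil$, we have $R_T^{\max}=O(T^{2/3}\log T)$.
\item With $N=\lceil T^a\rceil$ and $a\in(0,2/3]$, we have $R_T(\mu)=O(T^a)$ for every regular $\mu$, and $R_T^{\max}=\tilde O(T^{1-a/2})$.
\item If $N\le T^{3/4}$ and $N/\log T\to\infty$, however slowly, then $R_T(\mu)=O(N)$ for every regular $\mu$.
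\item With $N=\lceil\sqrt T\log T\rceil$, we have $R_T^{\rm avg}=O(\sqrt T\log T)$.
\end{enumerate}
\end{corollary}

Each part matches the part of Theorem~\ref{thm:lower} with the same label, up to a factor $T^{o(1)}$. The proof of Theorem~\ref{thm:main} rests on three lemmas. They are stated under its assumptions and proved in Appendix~\ref{app:upper}.

\subsection{Preserving Doubt}

\begin{lemma}\label{lem:doubt}
On every instance, a complying client is excused with probability at most $CN/T$.
\end{lemma}

This reconciles the two requirements above. The indices mislead with probability $O(e^{-L})$. When they do not, and an arm other than the leader is unfinished, the evidence against an \emph{exact} tie is at most about $L$. The evidence against a \emph{near} tie is then at most $(1-c)L$. The resulting polynomial slack absorbs all constants and logarithms, which is why the priors need not be known.

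\subsection{Incentives}

\begin{lemma}\label{lem:comply}
Suppose that the other clients comply. At every history before the end of slot $KN$ at which client $m$ has complied and is not excused, the prescribed arm is her unique optimal action.
\end{lemma}

The proof compares her with an oracle that knows her local means exactly but never hears from the server. A client who deviates cannot beat this oracle. A client who complies can beat it, unless she is almost certain that the prescribed arm is the oracle's own choice.

\subsection{Exploitation Loss}

After the reply, the client follows her Bayes-optimal policy. It has no closed form, and the server cannot make her use a simpler one. Its loss can still be bounded on every instance.

\begin{lemma}\label{lem:exploit}
Suppose that all clients comply and that client $m$ plays optimally after the reply. Let $F$ be the event that all clients are complete. For every $\mu$,
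\[
\Eb_\mu\Big[\mathbf 1_F\sum_{t>KN}\Delta'_{\pi_m(t),m}\Big]\le C+CT\sqrt{\frac{\log^3T}{N}}\;\mathbf 1\Big\{\Delta'_{\min}\le C\sqrt{\tfrac{\log T}{N}}\Big\}.
\]
\end{lemma}

\section{Algorithm Enhancement}

The game defined by \textsc{PF-LCB} also has a bad equilibrium: if nobody else takes part, the reply is worthless. A constant amount of data at the server removes it. Suppose that the server owns $n_0\le T$ private samples of every local arm. For each client who is not complete, let it use their clipped means in place of $0$.

\begin{corollary}\label{cor:seed}
Under the assumptions of Theorem~\ref{thm:main}, if $n_0\ge C$, then Lemma~\ref{lem:comply} holds whatever strategies the other clients use. Moreover, \eqref{eq:main} holds in every equilibrium in which acceptable records are submitted.
\end{corollary}

Submitting a record never hurts, so the last condition only breaks ties.

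\section{Discussions}

Two assumptions are central to the upper bound. Records have to be verifiable, since otherwise a client could sample her best arm in secret. Clients also have to start without much local data, since a client who already knows that she is self-sufficient has no doubt to preserve. It would be interesting to find the optimal regret when the server sees the pulls but not the rewards.

The theorems concern Gaussian rewards, a known horizon and unilateral deviations, with $K$, $M$ and $\alpha$ fixed as $T$ grows. We have not optimized the constants, and the horizon that our proof requires grows quickly as $\alpha\to1$. For $\beta\le1/2$ we claim optimality only for the worst-case regret.

\section{Related Works}

\mypara{PF-MAB with obedient clients.} \citet{reda2022} introduced general weights and proved the lower bound conjectured by \citet{shi2021}. \citet{shidani2024} matched it up to a constant. \citet{salgia2022} study a kernel version, in which clients likewise have to explore for each other. These works do not consider incentives. \citet{shi2021} list client dropout as an open direction, and our model treats clients who drop out by choice.

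\mypara{Information as an incentive.} Free riding in experimentation goes back to \citet{bolton1999}. \citet{kremer2014} and \citet{mansour2015} induce short-lived agents to explore by hiding the history from them. \citet{smorodinsky2006} and \citet{gershkov2009} elicit costly signals by limiting what an agent knows about the other agents' reports, and \citet{ely2020} use delayed disclosure to reward effort. We borrow the idea of rewarding effort with information. Our clients, however, see all their own rewards, and these alone can make the server's information worthless. The index \eqref{eq:index} is the classical upper confidence index \citep{lai1985,auer2002} applied to negated rewards. Such sampling has also been studied for testing the lowest mean \citep{kaufmann2018}. We are not aware of an earlier use of it to sustain an equilibrium.

\mypara{Recent advances.} The closest work is \citet{barnea2026}, from which we take verifiable records and the exclusion of deviators. They sustain cooperation among long-lived agents who face the \emph{same} instance. Their mechanism computes continuation values from the prior, and their guarantee is on Bayesian regret. We allow different instances and objectives, and bound the regret on every instance. \citet{chen2023} handle forged data in mean estimation by cross-checking, which relies on a common distribution. \citet{wei2023} use payments to encourage data sharing in federated bandits.

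\section{Conclusions}

With verifiable records, selfish clients can reach the optimal worst-case regret of PF-MAB up to a logarithm, however little weight they put on each other. It suffices to explore the arms from worst to best with a pessimistic index and to share the results once. Under strong personalization, what selfishness costs is the ability to explore less on easy instances, and Theorems~\ref{thm:lower} and~\ref{thm:main} determine the exponent of this cost.

\appendix

\section{Change of Measure}

We draw all rewards in advance. The $i$-th sample of arm $k$ of client $n$ is the $i$-th entry of \emph{tape} $(k,n)$. The random seeds of the clients and the server are independent of the tapes and of $\mu$. Let $\Qb_m$ be the joint law of $\mu\sim Q_m$ and the play. In all proofs, $T$ is larger than a suitable constant.

\begin{lemma}\label{lem:change}
If an event $A$ is determined by the seeds and the first $s_{k,n}$ entries of each tape $(k,n)$, then for all instances $\mu$ and $\lambda$,
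\begin{equation}\label{eq:change}
\Pb_\mu(A)^2\le\Pb_\lambda(A)\exp\Big\{\sum_{k,n}s_{k,n}(\mu_{k,n}-\lambda_{k,n})^2\Big\}.
\end{equation}
Consequently, every event $A$ determined by the play satisfies, for all $\mu$ and $m$,
\begin{equation}\label{eq:transfer}
\Pb_\mu(A)^2\le CT^{KM/2}\,\Qb_m(A).
\end{equation}
\end{lemma}

\begin{proof}
The exponential in \eqref{eq:change} is the second moment under $\Pb_\lambda$ of the likelihood ratio of these entries, so \eqref{eq:change} is the Cauchy--Schwarz inequality. For \eqref{eq:transfer}, take $s_{k,n}=2T$ and average over $\{\lambda:\|\lambda-\mu\|_\infty\le T^{-1/2}\}$. This set has prior mass at least $T^{-KM/2}/\Lambda$.
\end{proof}

\section{Proofs for the Lower Bound Analysis}\label{app:lower}

\subsection{The Hard Instances}

Client 1 will hold the information that client 2 needs. Write $w=w_{1,2}$ and $\kappa=\kappa_1$, and let $T_k$ be the total number of pulls of arm $k$ by client 1. Put $e_1=1$ and $e_k=-1$ for $k\ge2$. For $\xi\in(0,1)$, define
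\[
\mu^\circ_{k,1}=\frac12+\frac{\xi e_k}{2},\qquad \mu^\circ_{k,2}=\frac12-\frac{w}{w_{2,2}}\cdot\frac{\xi e_k}{2},\qquad \mu^\circ_{k,n}=\frac12\quad(n\ge3).
\]
All mixed means of client 2 are equal at $\mu^\circ$. Under the PF-MAB weights, $\mu^\circ$ is an interior point, and client 1 prefers arm 1 by $\xi(\beta^2-\gamma^2)/\beta>0$. If $\beta>1/2$, we take $\xi\in(\kappa,1)$ and put $\sigma=(\xi-\kappa)/4$. For Proposition~\ref{prop:one}, we take $\xi$ small enough that $\mu^\circ$ is interior. Client 1 then prefers arm 1 by $\xi$.

Fix a small cube $\Nc$ around $\mu^\circ$ on which
\begin{equation}\label{eq:cost}
R_{T,1}(\mu)\ge c\sum_{k\ge2}\Eb_\mu T_k .
\end{equation}
For parts (b)--(d), we also require that $\mu_{1,1}-\mu_{k,1}\ge\kappa+3\sigma$ on $\Nc$ for all $k\ge2$.

Let $d_k(\mu)=\mu'_{k,2}-\max_{j\ne k}\mu'_{j,2}$ and $d(\mu)=\max_k|d_k(\mu)|$. Let $\mu[k,u]$ be the instance obtained from $\mu$ by changing $\mu_{k,1}$ so that $d_k=u$. Fix a smaller cube $\Nc'$ around $\mu^\circ$ and a constant $u_0>0$ such that all instances built below from $\mu\in\Nc'$ and $0<u\le u_0$ lie in $\Nc$.

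\begin{lemma}\label{lem:two}
If $|d_k(\mu)|\le r$ and $\Pb_\mu(T_k\le s)\ge p$, then
\[
R_T(\mu[k,u])+R_T(\mu[k,-u])\ge\frac{Tup^2}{8}\exp\{-s(r+u)^2/w^2\}.
\]
\end{lemma}

\begin{proof}
Split $\{T_k\le s\}$ into the part where client 2 pulls arm $k$ fewer than $T/2$ times and the rest. The first part costs her at least $Tu/2$ under $\mu[k,u]$, and the second does so under $\mu[k,-u]$. One of the parts has $\Pb_\mu$-probability at least $p/2$. Both depend on tape $(k,1)$ only through its first $s$ entries, and $\mu_{k,1}$ moves by at most $(r+u)/w$. Apply \eqref{eq:change}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower}(a) and Proposition~\ref{prop:one}}

By \eqref{eq:cost} and Markov's inequality, $\Pb_{\mu^\circ}(T_2\le s)\ge1/2$ for $s=1+\lceil CR_T^{\max}\rceil$. Lemma~\ref{lem:two} with $r=0$ and $u=u_0s^{-1/2}$ gives $R_T^{\max}\ge cT/\sqrt{1+R_T^{\max}}$. This proves part (a).

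If $w_{1,1}=1$, client 1 faces an ordinary bandit. She could run \textsc{UCB}, which pulls an arm with gap $\Delta>0$ at most $3+16\log T/\Delta^2$ times in expectation \citep[proof of Theorem~7.1]{lattimore2020}. The prior law of each of her gaps has a bounded density on $(0,1]$. So in equilibrium
\[
\int R_{T,1}\,dQ_1\le C\int_0^1\min\{T\Delta,\log T/\Delta\}\,d\Delta\le C\log^2T .
\]
For large $s$, the set $\{\mu\in\Nc':|d_2(\mu)|\le s^{-1/2}\}$ has volume at least $cs^{-1/2}$. By \eqref{eq:cost}, it contains an instance with $\Eb_\mu T_2\le C\sqrt s\log^2T$. This is at most $s/2$ when $s$ is a large multiple of $\log^4T$. Lemma~\ref{lem:two} with $r=u=s^{-1/2}$ and $p=1/2$ proves Proposition~\ref{prop:one}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)--(d)}

Let $\ell=\lceil C_0\log T\rceil$ for a large constant $C_0$. Let $\zeta$ be the first time at which client 1 has $\ell$ samples of every arm, with $\zeta=\infty$ if there is none. Let $V$ be the event that she pulls an arm other than 1 after time $\zeta$.

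\begin{lemma}\label{lem:stop}
In every equilibrium, $\Pb_\mu(V)\le1/T$ for all $\mu\in\Nc$.
\end{lemma}

\begin{proof}
Let $E$ be the event that the means of the first $\ell$ entries of her tapes put arm 1 ahead of every other arm by at least $\kappa+2\sigma$. Let $H$ be the event that her true local means put it ahead by at least $\kappa+\sigma$. With $\delta=Ke^{-\ell\sigma^2/4}$, Gaussian tail bounds give $\Qb_1(E\setminus H)\le\delta$, and $\Pb_\mu(E^c)\le\delta$ for $\mu\in\Nc$.

On $H$, arm 1 is optimal for her, and any other pull costs at least $\beta\sigma$. Consider the deviation that pulls only arm 1 after time $\zeta$ if $E$ holds, and changes nothing else. It is not profitable, so
\[
\beta\sigma\,\Qb_1(V\cap E\cap H)\le T\,\Qb_1(E\setminus H).
\]
Hence $\Qb_1(V\cap E)\le CT\delta$. For large $C_0$, the claim follows from \eqref{eq:transfer} and $\Pb_\mu(E^c)\le\delta$.
\end{proof}

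Shrink $\Nc'$ so that $\ell\,d(\mu)^2/w^2\le\frac12\log T$ on it. For $\mu\in\Nc'$, let $j$ be the best arm of client 2 among arms $2,\dots,K$. Define $2K$ instances by
\[
\lambda^{k,\pm}=\mu[k,\pm u]\quad(k\ge2),\qquad \lambda^{1,\pm}=\nu[j,\pm u],\quad\text{where }\nu=\mu[1,0].
\]

\begin{lemma}\label{lem:master}
In every equilibrium, for all $\mu\in\Nc'$ and $0<u\le u_0$,
\begin{equation}\label{eq:master}
\sum_{k,\pm}R_T(\lambda^{k,\pm})\ge c\,u\,T^{1-Cd(\mu)^2}\exp\big\{-Cu^2\big(R_T(\mu)+\log T\big)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, $\Pb_\mu(\sum_{k\ge2}T_k\le s)\ge3/4$ for $s=\ell+\lceil CR_T(\mu)\rceil$. For $k\ge2$, let $A_k=\{T_k\le\ell\}$. Let $\tau$ be the moment just before the $(\ell+1)$-th pull of arm 1 by client 1, or the end of the game if there is no such pull. Let $A_1$ be the event that, by time $\tau$, she has pulled each arm $k\ge2$ more than $\ell$ times and at most $s$ times.

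Suppose that $\sum_{k\ge2}T_k\le s$ and that none of $V,A_2,\dots,A_K$ occurs. If $\zeta=\infty$, then $T_1<\ell$. If $\zeta<\infty$, then all pulls of arms $k\ge2$ are made by time $\zeta$, so arm 1 has exactly $\ell$ pulls at that time. In both cases $A_1$ occurs. By Lemma~\ref{lem:stop}, some $k\in[K]$ therefore has $\Pb_\mu(A_k)\ge1/(2K)$.

If $k\ge2$, Lemma~\ref{lem:two} with $r=d(\mu)$ and with $\ell$ in place of $s$ gives \eqref{eq:master}.

Suppose that $k=1$. The event $A_1$ depends on tape $(1,1)$ only through its first $\ell$ entries. On $A_1$, either $\tau$ is the end of the game or $\zeta\le\tau$. Hence $A_1\setminus V\subseteq\{T_j\le s\}$. By \eqref{eq:change}, and Lemma~\ref{lem:stop} applied at $\nu$,
\[
\Pb_\nu(T_j\le s)\ge(2K)^{-2}e^{-\ell d(\mu)^2/w^2}-1/T\ge c\,e^{-\ell d(\mu)^2/w^2}.
\]
Since $d_j(\nu)=0$, Lemma~\ref{lem:two} at $\nu$ with $r=0$ gives \eqref{eq:master}.
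\end{proof}

For each $k$ and each sign, the map $(\mu,u)\mapsto(\lambda^{k,\pm},\mu_{k,1})$ is affine on each of at most $K$ pieces, with Jacobian $\pm1/w$. This has two consequences. All $\lambda^{k,\pm}$ are regular for almost every $(\mu,u)$. Also, the integral of the left side of \eqref{eq:master} over $(\mu,u)$ is at most $CR_T^{\rm avg}$.

\mypara{Part (b).} Fix a regular $\mu\in\Nc'$ and take $u=T^{-a/2}$. Then \eqref{eq:master} gives $R_T^{\max}=\Omega(T^{1-a/2-Cd(\mu)^2})$. Regular instances are dense, so $d(\mu)$ can be made arbitrarily small.

\mypara{Part (c).} Suppose that the regret is $O(\log T)$ on every regular instance. Fix a regular $\mu\in\Nc'$ such that $Cd(\mu)^2\le1/4$ and all $\lambda^{k,\pm}$ are regular for almost every $u$. Fix such a $u$, small enough that $Cu^2(R_T(\mu)+\log T)\le\frac14\log T$ for all large $T$. The right side of \eqref{eq:master} is then $\Omega(\sqrt T)$ and the left side is $O(\log T)$, a contradiction.

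\mypara{Part (d).} The set $\{\mu\in\Nc':d(\mu)\le(\log T)^{-1/2}\}$ has volume $v\ge c(\log T)^{-(K-1)/2}$. On at least half of it, $R_T(\mu)\le2R_T^{\rm avg}/v$. Put $s=\log T+2R_T^{\rm avg}/v$, and integrate \eqref{eq:master} over this half and over $0<u\le s^{-1/2}$. We get $R_T^{\rm avg}\ge cvT/s$, and hence $R_T^{\rm avg}\ge cv\sqrt T$.\qed

\section{Proofs for the Equilibrium and Regret Analysis}\label{app:upper}

Fix a client $m$, and write $\kappa=\kappa_m>0$. Under $U_h$, the density of $x_k$ is largest at $\bar\mu_k$ and is nonincreasing in $|x_k-\bar\mu_k|$. For $0<u\le1/2$, we have
\begin{align}
U_h(|x_k-\bar\mu_k|\le u)&\ge u,\label{eq:mode}\\
U_h(|x_k-\bar\mu_k|>u)&\le(2/u)\,e^{-3n_ku^2/8}.\label{eq:tail}
\end{align}
The set in \eqref{eq:mode} has length at least $u$ and carries the highest values of the density. For \eqref{eq:tail}, the density at distance $u/2$ from $\bar\mu_k$ is at most $2/u$. Beyond distance $u$, it is smaller than that by a factor of at least $e^{3n_ku^2/8}$.

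\subsection{Proof of Lemma~\ref{lem:doubt}}

Let $\rho=\min\{\kappa,1\}/12$ and $\hat\mu_k(\infty)=\mu_{k,m}$. Let $G$ be the event that, for every arm $k$,
\begin{align}
I_k(n)&\le\hat\mu_k(n')+\rho&&\text{for all }1\le n\le N\text{ and }n\le n'\le\infty,\label{eq:G1}\\
|\hat\mu_k(n)-\hat\mu_k(n-1)|&\le\sqrt{2\log T}/(n-1)&&\text{for all }2\le n\le N.\label{eq:G2}
\end{align}
The covariance of $\hat\mu_k(n)$ and $\hat\mu_k(n')$ is $1/\max\{n,n'\}$. So for fixed $n$, the process $n'\mapsto\hat\mu_k(n)-\hat\mu_k(n')$ has independent centered Gaussian increments with total variance $1/n$. By Doob's inequality, \eqref{eq:G1} fails for this $n$ with probability at most
\[
\exp\{-n(\sqrt{2L/n}+\rho)^2/2\}\le e^{-L}e^{-n\rho^2/2}.
\]
Each inequality in \eqref{eq:G2} fails with probability at most $2/T$. Since $e^{-L}=N/T$, we obtain $\Pb_\mu(G^c)\le2K(\rho^{-2}+1)N/T$.

It remains to show that, on $G$, every record $h$ produced by the sampling rule before its last pull satisfies \eqref{eq:doubt}. Note that \eqref{eq:doubt} holds whenever $U_h(D)\ge(N/T)\log T$. Let $j$ maximize $\bar\mu_k$, and put $y=\max_{k\ne j}\bar\mu_k$.

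\mypara{Case 1: $\bar\mu_j\le y+4\rho$.} If every $x_k$ is within $\rho$ of $\bar\mu_k$, then $g(x)\le6\rho\le\kappa/2$. So $U_h(D)\ge\rho^K$ by \eqref{eq:mode}, which suffices.

\mypara{Case 2: $\bar\mu_j>y+4\rho$, and some arm $i\ne j$ is unfinished.} Write $n=n_j$ and $\hat\mu=\hat\mu_j(n)$. Since $\bar\mu_j>0$, we have $n\ge1$ and $\hat\mu\ge\bar\mu_j$. The density of $x_j$ at $\bar\mu_j$ is at least $1$. So its density at any $z\in[y+3\rho,y+4\rho]$ is at least $e^{-\Gamma}$, where
\[
\Gamma=\frac n2\big[(\hat\mu-z)^2-(\hat\mu-\bar\mu_j)^2\big]\le\min\Big\{n(\hat\mu-z),\ \frac n2(\hat\mu-z)^2\Big\}.
\]
We claim that $\Gamma\le(1-\rho/8)L$.

If $n\le L/32$, then \eqref{eq:G1} with $n'=\infty$ gives
\[
\Gamma\le n(1+\rho)+\sqrt{2Ln}\le L/16+L/4\le(1-\rho/8)L .
\]

Suppose that $n>L/32$. When arm $j$ was last pulled, arm $i$ was unfinished, so $I_j(n-1)\le I_i(n')$ for some $n'\le n_i$. The left side is finite, so $n'\ge1$. By \eqref{eq:G1}, and because $\bar\mu_i\le y<1$,
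\[
I_j(n-1)\le\hat\mu_i(n_i)+\rho\le y+\rho .
\]
By \eqref{eq:G2} and $L\ge\frac14\log T$, we have $I_j(n)-I_j(n-1)\le CL^{-1/2}\le\rho$. Thus $I_j(n)\le y+2\rho\le z-\rho$, which means that
\[
0\le\hat\mu-z\le\sqrt{2L/n}-\rho .
\]
Therefore $\Gamma\le(\sqrt L-\rho\sqrt{n/2})^2\le(1-\rho/8)^2L$, and the claim follows.

If $x_j\in[y+3\rho,y+4\rho]$ and every other $x_k$ is within $\rho$ of $\bar\mu_k$, then $g(x)\le5\rho$. By the claim and \eqref{eq:mode},
\[
U_h(D)\ge\rho^Ke^{-(1-\rho/8)L}\ge\rho^K\,T^{\rho/32}\,\frac NT\ge\frac NT\log T .
\]

\mypara{Case 3: $\bar\mu_j>y+4\rho$, and $j$ is the only unfinished arm.} Let $Y=\max_{k\ne j}x_k$, so that $B_h=\{x_j<Y\}$. By \eqref{eq:tail} and $N\ge C\log T$, we have $U_h(Y>y+\rho)\le T^{-3}$. Given a value $Y\le y+\rho$, the density $f$ of $x_j$ is nondecreasing on $[0,Y+\rho]$. Hence
\[
U_h(x_j<Y\mid Y)\le f(Y)\le\rho^{-1}U_h(Y\le x_j\le Y+\rho\mid Y).
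\]
The last event is contained in $D$. So $U_h(B_h)\le\rho^{-1}U_h(D)+T^{-3}$, which implies \eqref{eq:doubt}.\qed

\subsection{Proof of Lemma~\ref{lem:comply}}

\mypara{Step 1: the value of local knowledge.} Write $x=\mu_m$. Under her prior, define
\[
b_k(x)=\Eb[\Delta'_{k,m}\mid\mu_m=x],\qquad b(x)=\min_kb_k(x).
\]
We claim that there are constants $\eta\in(0,\kappa/8]$ and $c_1\in(0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $g(x)\le\kappa-\eta$, then $b(x)\ge c_1$;
\item if $g(x)\ge\kappa-4\eta$, then the locally best arm attains $b(x)$, and every other arm has $b_k(x)\ge b(x)+4\eta$.
\end{enumerate}
For $j\ne k$, we have
\[
\mu'_{j,m}-\mu'_{k,m}=w_{m,m}(x_j-x_k+S_{jk}),\qquad S_{jk}=\sum_{n\ne m}\frac{w_{n,m}}{w_{m,m}}(\mu_{j,n}-\mu_{k,n}).
\]
The maximum of $S_{jk}$ is $\kappa$. Given $x$, the other means have density at least $\Lambda^{-2}$. So for each $u>0$, the conditional probability of $S_{jk}\ge\kappa-u/2$ is bounded below uniformly in $x$. Hence there is $\phi(u)\in(0,1]$ such that $b_k(x)\ge\phi(u)$ whenever $x_k-x_j\le\kappa-u$ for some $j\ne k$.

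In particular, an arm that is not locally best has $b_k(x)\ge\phi(\kappa)$. The locally best arm has $b_k(x)\le\max\{\kappa-g(x),0\}$. Taking $\eta=\min\{\phi(\kappa),\kappa\}/8$ and $c_1=\phi(\eta)$ proves the claim.

\mypara{Step 2: deviations.} Let $h$ be a history as in the lemma, with $t<KN$ pulls made, and let $P_h$ be her posterior. She has received no message, so for events that depend only on $x$,
\begin{equation}\label{eq:posterior}
\Lambda^{-2}U_h\le P_h\le\Lambda^2U_h .
\end{equation}
Define the \emph{excess} of a continuation as its expected future regret minus $(T-t)\Eb[b(x)\mid h]$.

Given $x$, her observations are independent of the other clients' means and records. So a pull of arm $k$ that is chosen without the reply has expected loss $b_k(x)$, given $x$ and her observations. If she deviates now, she never receives the reply. Every remaining slot then contributes a nonnegative excess.

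Put $D'=\{g(x)\le\kappa-4\eta\}$, which contains $D$, and put $p=P_h(B_h\cup D')$. For $x$ outside $B_h\cup D'$, the only unfinished arm is the locally best one, and (ii) applies.

Suppose that $p\le T^{-2}$. A deviation has excess at least $4\eta(1-p)$, from its first pull alone. Pulling the prescribed arm in all remaining slots has excess at most $Tp\le1/T$. So the prescribed arm is strictly better.

It remains to find, for $p>T^{-2}$, a complying continuation with negative excess.

\mypara{Step 3: a complying continuation.} She follows the sampling rule through slot $KN$, even if she is excused on the way, and submits her record. These pulls contribute an excess of at most $KNp$. Let $\bar x$ be the resulting vector of clipped means, each based on $N$ samples. For the rest of the game she pulls a single arm:
\begin{itemize}[leftmargin=*]
\item if $g(\bar x)\ge\kappa-2\eta$, the arm that maximizes $\bar x_k$;
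\item otherwise, an arm that maximizes $w_{m,m}\bar x_k+\sum_{n\ne m}w_{n,m}\bar\mu_{k,n}$.
\end{itemize}
Let $\eta'=\min\{\eta/2,c_1/8\}$ and $A=\{\|\bar x-x\|_\infty\le\eta'\}$. Applying \eqref{eq:tail} and \eqref{eq:posterior} to each possible final record, and using $N\ge C\log T$, gives $P_h(A^c)\le T^{-5}$. By Lemma~\ref{lem:doubt}, on every instance,
\begin{equation}\label{eq:accurate}
\Eb_\mu\max_{k,\,n\ne m}|\bar\mu_{k,n}-\mu_{k,n}|\le C/\sqrt N+CN/T\le c_1/8 .
\end{equation}

Condition on $x$ and her final record, and suppose that $A$ holds. In the first case, her arm leads in $x$ by at least $\kappa-3\eta$. Then $x\notin D'$, and her excess per slot is $0$ by (ii). In the second case, $g(x)\le\kappa-\eta$. By \eqref{eq:accurate}, her expected loss per slot is at most $2\eta'+c_1/4\le c_1/2$, so by (i) her excess per slot is at most $-c_1/2$. Since $T-KN\ge T/2$, her total excess is at most
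\begin{equation}\label{eq:excess}
KNp-\frac{c_1T}{4}P_h(D')+2T^{-4}.
\end{equation}

She is not excused at $h$, so \eqref{eq:doubt} and \eqref{eq:posterior} give
\[
p\le\Big(1+\frac{\Lambda^4T}{N\log T}\Big)P_h(D')+\Lambda^2T^{-3}.
\]
The last term is at most $p/2$. Hence $TP_h(D')\ge cNp\log T$, and \eqref{eq:excess} is at most
\[
Np(K-c\log T)+2T^{-4}<0. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:exploit}}

We show that a large loss is very unlikely under her prior, and then apply \eqref{eq:transfer}. Let $q=KM+10$ and $\epsilon=\sqrt{q\log T/N}$. Let $E$ be the event that $F$ holds and $|\bar\mu_{k,n}-\mu_{k,n}|>\epsilon$ for some $k$ and $n$. On every instance, $\Pb_\mu(E)\le2KMT^{-q/2}$.

The reply tells her whether $F$ holds. On $F$, she can compute her gaps $\bar\Delta_k\in[0,1]$ for the instance $\bar\mu$. On $F\setminus E$, we have $|\bar\Delta_k-\Delta'_{k,m}|\le2\epsilon$ for all $k$.

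For $t\ge KN$, let $\mathcal H_t$ be her information after slot $t$, including the reply, and let $Z_t=\Qb_m(E\mid\mathcal H_t)$. By Doob's inequality,
\[
\Qb_m(\textstyle\max_tZ_t>T^{-3})\le CT^{3-q/2}.
\]
Consider a history in $F$ with $Z_t\le T^{-3}$. Pulling an arm with $\bar\Delta_k=0$ until the end has expected regret at most $2\epsilon T+T^{-2}$. Her optimal policy does at least as well, so under $\Qb_m$,
\begin{equation}\label{eq:togo}
\Eb\Big[\sum_{s>t}\bar\Delta_{\pi_m(s)}\Bigm|\mathcal H_t\Big]\le4\epsilon T+2T^{-2}\le5\epsilon T .
\end{equation}

Let $S=\sum_{t>KN}\bar\Delta_{\pi_m(t)}$. Divide the slots after $KN$ into blocks, closing a block as soon as its contribution to $S$ reaches $10\epsilon T$. Each block contributes at most $11\epsilon T$. By \eqref{eq:togo} and Markov's inequality, a block that starts with $Z_t\le T^{-3}$ is closed with conditional probability at most $1/2$. With $J=\lceil q\log T\rceil$, the event
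\[
A=\{\textstyle\max_tZ_t>T^{-3}\}\cup\big(F\cap\{S\ge11J\epsilon T\}\big)
\]
therefore has $\Qb_m(A)\le CT^{3-q/2}+2^{-J}\le CT^{3-q/2}$. It is determined by the play, so \eqref{eq:transfer} gives $\Pb_\mu(A)\le C/T$ for every $\mu$. Also by \eqref{eq:transfer}, histories of $\Qb_m$-probability zero can be ignored on every instance.

The event $A\cup E$ thus contributes at most $C$ to her expected loss. On $F\setminus(A\cup E)$, her loss is at most $S+2\epsilon T\le C\epsilon T\log T$.

Finally, suppose that $\Delta'_{\min}>5\epsilon$. On $F\setminus(A\cup E)$, her optimal arm has $\bar\Delta_k=0$, and all other arms have $\bar\Delta_k>3\epsilon$. At each time, her posterior assigns regret at most $T^{-2}$ to pulling that arm until the end. It assigns an immediate loss of at least $\epsilon(1-T^{-3})>T^{-2}$ to any other arm. So she pulls only her optimal arm and loses nothing.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Its Corollaries}

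\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the other clients comply, the reply to client $m$ does not depend on their free choices. She therefore faces a fixed decision problem with a finite horizon and finitely many actions, and backward induction gives an optimal policy. By Lemma~\ref{lem:comply}, this policy makes the prescribed pulls. Submitting the record only adds to her information, so we may take the policy to submit. These policies, one for each client, comply and form an equilibrium.

The first $KN$ slots cost at most $MKN$. By Lemma~\ref{lem:doubt}, the event $F^c$ costs at most $MT\cdot CN/T$. Lemma~\ref{lem:exploit} bounds the rest, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Substitute $N$ into \eqref{eq:main}. For a fixed regular instance, the indicator vanishes for large $T$ whenever $N/\log T\to\infty$. For (d), the set $\{\Delta'_{\min}\le u\}$ has volume at most $Cu$, so $R_T^{\rm avg}\le CN+CT\log^2T/N$.
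\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
The proof of Lemma~\ref{lem:comply} uses the compliance of the other clients only in \eqref{eq:accurate}. Now $\bar\mu_{k,n}$ is the clipped mean either of the first $N$ samples of client $n$ or of the server's $n_0$ samples. Its error is at most the sum of the two errors, whatever client $n$ does. So the left side of \eqref{eq:accurate} is at most $C/\sqrt N+C/\sqrt{n_0}\le c_1/8$.

In any equilibrium, each client therefore makes the prescribed pulls and plays optimally after the reply, almost surely under her prior. By \eqref{eq:transfer}, the same holds almost surely on every instance. If acceptable records are submitted, Lemmas~\ref{lem:doubt} and~\ref{lem:exploit} give \eqref{eq:main} as before.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.

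\bibitem[Barnea et~al.(2026)]{barnea2026}
I.~Barnea, O.~Schlisselberg, and Y.~Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

\bibitem[Bolton and Harris(1999)]{bolton1999}
P.~Bolton and C.~Harris. Strategic experimentation. \emph{Econometrica}, 67, 1999.

\bibitem[Cesa-Bianchi et~al.(2006)]{cesa2006}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31, 2006.

\bibitem[Chen et~al.(2023)]{chen2023}
Y.~Chen, X.~Zhu, and K.~Kandasamy. Mechanism design for collaborative normal mean estimation. In \emph{NeurIPS}, 2023. arXiv:2306.06351.

\bibitem[Ely and Szydlowski(2020)]{ely2020}
J.~Ely and M.~Szydlowski. Moving the goalposts. \emph{Journal of Political Economy}, 128, 2020.

\bibitem[Gershkov and Szentes(2009)]{gershkov2009}
A.~Gershkov and B.~Szentes. Optimal voting schemes with costly information acquisition. \emph{Journal of Economic Theory}, 144, 2009.

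\bibitem[Kaufmann et~al.(2018)]{kaufmann2018}
E.~Kaufmann, W.~Koolen, and A.~Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In \emph{NeurIPS}, 2018.

\bibitem[Kremer et~al.(2014)]{kremer2014}
I.~Kremer, Y.~Mansour, and M.~Perry. Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy}, 122, 2014.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Mansour et~al.(2015)]{mansour2015}
Y.~Mansour, A.~Slivkins, and V.~Syrgkanis. Bayesian incentive-compatible bandit exploration. In \emph{EC}, 2015.

\bibitem[R\'eda et~al.(2022)]{reda2022}
C.~R\'eda, S.~Vakili, and E.~Kaufmann. Near-optimal collaborative learning in bandits. In \emph{NeurIPS}, 2022. arXiv:2206.00121.

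\bibitem[Salgia et~al.(2022)]{salgia2022}
S.~Salgia, S.~Vakili, and Q.~Zhao. Collaborative learning in kernel-based bandits for distributed users. arXiv:2207.07948, 2022.

\bibitem[Shi et~al.(2021)]{shi2021}
C.~Shi, C.~Shen, and J.~Yang. Federated multi-armed bandits with personalization. In \emph{AISTATS}, 2021. arXiv:2102.13101.

\bibitem[Shidani and Vakili(2024)]{shidani2024}
A.~Shidani and S.~Vakili. Optimal regret bounds for collaborative learning in bandits. In \emph{ALT}, 2024. arXiv:2312.09674.

\bibitem[Smorodinsky and Tennenholtz(2006)]{smorodinsky2006}
R.~Smorodinsky and M.~Tennenholtz. Overcoming free riding in multi-party computations: The anonymous case. \emph{Games and Economic Behavior}, 55, 2006.

\bibitem[Wei et~al.(2023)]{wei2023}
Z.~Wei, C.~Li, H.~Xu, and H.~Wang. Incentivized communication for federated bandits. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
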